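# SHARP LIMITS OF GOAL-ORIENTED ADAPTIVITY FOR ELLIPTIC OPTIMAL CONTROL WITH A STATE BOUND IN $W^{1,r}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal worst-case convergence orders are determined for deterministic methods that compute the optimal value of a state constrained Poisson control problem from $N$ linear measurements of the bound $b\in W^{1,r}(\Omega)$. The domain is a convex polygon, with $2<r<\infty$, or a convex polyhedron, with $3<r\le6$. The orders are the same on every sufficiently small ball around a bound that excludes the unconstrained optimum. In the plane they are $(r-2)/(2r)$ without adaptivity and $(r-2)/\max\{r+2,2r-1\}$ with it. In three dimensions the corresponding transition occurs at $r=15/4$. The squared error in the control has the same optimal orders. Linear finite elements on meshes generated from the discrete multiplier attain the adaptive order in the plane, and for $r\le9/2$ in space. For Borel measurable methods, the orders can be exceeded only on a meagre set of bounds.

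**AMS subject classifications.** 49M25, 65N30, 65N50, 65Y20

**Key words.** pointwise state constraints, goal-oriented adaptivity, lower bounds, optimal convergence rates, information-based complexity

## 1. Introduction

We ask how fast an adaptive method can approximate the optimal value $\mathcal J(b)$ of the model problem

$$
\left\{\begin{array}{ll}
\text{minimize}& J(y,u)=\frac12\|y-z\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\Omega}^2\quad\text{over }H_0^1(\Omega)\times L^2(\Omega),\\[2pt]
\text{subject to}& -\Delta y=u+f,\quad y\le b\quad\text{in }\Omega .
\end{array}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polyhedral domain, $\alpha>0$ and $f,z\in L^2(\Omega)$ are fixed, and

$$
b\in W^{1,r}(\Omega),\qquad b>0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}
$$

We always assume $n<r<\infty$, and $r\le6$ if $n=3$. With $\gamma=1-n/r$, we then have
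$$Y:=H^2(\Omega)\cap H_0^1(\Omega)\subset W^{1,r}(\Omega)\subset C^{0,\gamma}(\bar\Omega).$$

We equip $Y$ with the inner product $(v,w)_Y=(v,w)_{0,\Omega}+\alpha(\Delta v,\Delta w)_{0,\Omega}$. By elliptic regularity, $\|v\|_Y$ is equivalent both to $\|\Delta v\|_{0,\Omega}$ and to the $H^2$-norm. If $y_0$ denotes the unconstrained optimal state, then
$$j(y):=J(y,-\Delta y-f)=j(y_0)+\tfrac12\|y-y_0\|_Y^2 .$$
For a measure $\nu\in M(\bar\Omega)$, define $G\nu\in Y$ by $(G\nu,v)_Y=\langle\nu,v\rangle$ for all $v\in Y$. Condition (1.1) provides a Slater point (see section 2). Hence the solution $(y^*,u^*)$ of (P) is characterized by the existence of a measure $\lambda^*$ with

$$
y^*=y_0-G\lambda^*,\qquad \lambda^*\ge0,\qquad y^*\le b,\qquad\langle\lambda^*,y^*-b\rangle=0; \tag{1.2}
$$

cf. [4]. We write $\mathcal A^*=\{y^*=b\}$ for the coincidence set. By $\mathcal B$ we denote the open subset of $W^{1,r}(\Omega)$ on which (1.1) holds and $y_0\le b$ fails.

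Hintermüller and Hoppe [8] represent the finite element error in $\mathcal J(b)$, under assumption (1.1), by weighted residuals, data oscillations and a mismatch in complementarity. They turn the mismatch into refinement indicators when the data and $\mathcal A^*$ have more structure, and they observe a gain over uniform refinement. Related goal-oriented estimators appear in [2, 7], and a reliable estimator appears in [13]. For smoother data, a priori estimates are available in [5, 6]. We know of no earlier result that determines how much adaptivity can gain under (1.1).

To make the question precise, we use the framework of [16]. A *method with $N$ measurements* is a deterministic map $A$ whose output is a function of $L_1(b),\dots,L_N(b)$, where the $L_i$ are continuous linear functionals on $W^{1,r}(\Omega)$. It is *adaptive* if $L_i$ may depend on the preceding values, and *nonadaptive* if all $L_i$ are fixed in advance. The other data are known exactly, and arithmetic is free. Nodal values, quadrature rules and local moments are all permitted. Oracles for nonlinear quantities, such as the exact maximum of $y_h-b$, are not. The error $\operatorname{err}(A,b)$ stands for either
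$$|\mathcal J(b)-A(b)|\qquad\text{or}\qquad\|u^*(b)-A(b)\|_{0,\Omega}^2,$$
according to whether $A$ returns a number or a control. Put

$$
\beta_0=\frac\gamma n,\qquad
\beta_1=\frac{4}{3+\gamma}\,\beta_0,\qquad
\beta_2=\frac{4-n}{4-n-\gamma}\,\beta_0,\qquad
\beta=\min\{\beta_1,\beta_2\}. \tag{1.3}
$$

Our main result is that, for both errors and every sufficiently small ball $B$ around any $b^\circ\in\mathcal B$,

$$
\inf_{A\text{ nonadaptive}}\ \sup_{b\in B}\operatorname{err}(A,b)\asymp N^{-\beta_0},\qquad
\inf_{A\text{ adaptive}}\ \sup_{b\in B}\operatorname{err}(A,b)\asymp N^{-\beta}. \tag{1.4}
$$

The exponents are as follows.

| $n$ | $\beta_0$ | transition $r_c$ | $\beta=\beta_2$ for $r\le r_c$ | $\beta=\beta_1$ for $r\ge r_c$ |
|---|---|---|---|---|
| 2 | $\frac{r-2}{2r}$ | $3$ | $\frac{r-2}{r+2}$ | $\frac{r-2}{2r-1}$ |
| 3 | $\frac{r-3}{3r}$ | $\frac{15}4$ | $\frac{r-3}{9}$ | $\frac{4r-12}{12r-9}$ |

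Thus adaptivity always improves the order, but at most by the factor $6/5$ for $n=2$ and $5/4$ for $n=3$. These factors are reached at $r=r_c$. The worst-case examples have a distributed multiplier above $r_c$, as in the regular case of [8]. Below $r_c$, part of the multiplier approaches a Dirac measure, as in Example 2 of [8].

The strict inequality $\beta>\beta_0$ contrasts with two classical results. On convex symmetric classes, deterministic adaptivity does not improve the order for linear problems (see [10]), nor for global minimization from function values [11, 17].

Section 2 relates the errors to the mismatch in complementarity and treats uniform meshes. Section 3 proves the lower bounds, including one for reliable estimators that applies to individual problems with smooth data. Section 4 presents an adaptive algorithm of order $\beta$. Section 5 extends the lower bounds to generic fixed $b$.

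**Notation.** The norms of $W^{1,r}(\Omega)$, $L^r(D)$, $M(\bar\Omega)$ and $\ell^r$ are $\|\cdot\|_{1,r}$, $\|\cdot\|_{0,r,D}$, $\|\cdot\|_M$ and $|\cdot|_r$. Cubes are closed and axis-parallel, and $U(x,t)$ is an open Euclidean ball. The concentric double of a cube or ball $D$ is $2D$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed data, the ball $B$, the initial mesh and shape regularity. They do not depend on $b\in B$, on $N$, or on the refinement level.

## 2. Error representation

Let $S=(-\Delta)^{-1}:L^2(\Omega)\to Y$. We call
$$B=\{b:\|b-b^\circ\|_{1,r}\le\rho\}\subset\mathcal B$$
*admissible* if there are $y_s\in Y$ and $c_s>0$ with $y_s\le b-c_s$ for all $b\in B$. Since $S1>0$ in $\Omega$, the function $-tS1$ lies strictly below any given bound satisfying (1.1) once $t$ is large. So every sufficiently small ball around $b^\circ\in\mathcal B$ is admissible. We fix such a ball.

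The Lagrangian and the dual function are
$$\mathcal L(y,\nu)=j(y)+\langle\nu,y-b\rangle,\qquad\Phi(\nu)=\min_{y\in Y}\mathcal L(y,\nu).$$
From $0\le\mathcal J(b)\le\mathcal L(y_s,\lambda^*)\le j(y_s)-c_s\|\lambda^*\|_M$ we see that $\lambda^*$ and $y^*$ are bounded uniformly on $B$. The function $b-y^*$ is therefore uniformly Hölder continuous, and it is at least $c_s$ on $\Gamma$. Consequently there is a single $\chi_0\in C_c^\infty(\Omega)$, $0\le\chi_0\le1$, that equals one on $\mathcal A^*$ for all $b\in B$.

LEMMA 2.1. *Let $b$ satisfy (1.1). For $y\in Y$ and $\nu\in M(\bar\Omega)$,*

$$
\mathcal L(y,\lambda^*)-\mathcal J(b)=\tfrac12\|y-y^*\|_Y^2, \tag{2.1}
$$
$$
\mathcal J(b)-\Phi(\nu)=\tfrac12\|G(\nu-\lambda^*)\|_Y^2+\langle\nu,b-y^*\rangle. \tag{2.2}
$$

*If $b-\varphi$ satisfies (1.1), $\operatorname{supp}\nu\subset\mathcal A^*$ and $\lambda^*+\nu\ge0$, then*

$$
\mathcal J(b-\varphi)-\mathcal J(b)\ge\langle\lambda^*+\nu,\varphi\rangle-\tfrac12\|G\nu\|_Y^2. \tag{2.3}
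$$

*Proof.* Completing the square gives $\mathcal L(y,\nu)=\Phi(\nu)+\frac12\|y-y_0+G\nu\|_Y^2$. By (1.2), the choices $\nu=\lambda^*$ and $y=y^*$ give (2.1) and (2.2), respectively. If $y\le b-\varphi$, then $j(y)\ge\Phi(\lambda^*+\nu)+\langle\lambda^*+\nu,\varphi\rangle$. Now (2.3) follows from (2.2). □

Inserting $y^*(b')$ into (2.1) yields $\frac12\|y^*(b')-y^*(b)\|_Y^2\le\mathcal J(b')-\mathcal J(b)+\langle\lambda^*,b'-b\rangle$. Together with the same inequality for $b$ and $b'$ exchanged, this shows

$$
|\mathcal J(b)-\mathcal J(b')|+\|u^*(b)-u^*(b')\|_{0,\Omega}^2\lesssim\|b-b'\|_{C(\bar\Omega)},\qquad b,b'\in B. \tag{2.4}
$$

Let $\mathcal T_h$ be a conforming, shape regular triangulation with nodes $\mathcal N_h$ and nodal interpolant $I_h$. Given a bounded linear operator $S_h:L^2(\Omega)\to C(\bar\Omega)$, consider

$$
\min_{u\in L^2(\Omega)}J(S_h(u+f),u)\quad\text{subject to}\quad S_h(u+f)(a)\le b(a)\quad\forall a\in\mathcal N_h. \tag{P$_h$}
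$$

This problem uses only nodal values of $b$. We need two choices of $S_h$. The first is $S_h=S$. The second is the piecewise linear Galerkin operator. In that case the optimal control is a multiple of the discrete adjoint state, so (P$_h$) is the scheme of [8] with exact $f$ and $z$.

Set $\delta_h=\|S-S_h\|_{L^2\to C}$, and let $h$ and $h_{\min}$ be the largest and smallest element diameters. The Galerkin operator satisfies

$$
\delta_h\lesssim h\,h_{\min}^{-n/q}\qquad\text{whenever }2\le q<\infty\text{ and }H^1(\Omega)\subset L^q(\Omega). \tag{2.5}
$$

Indeed, for $\|v\|_{0,\Omega}=1$ we have $\|Sv-I_hSv\|_{C}\lesssim h^{2-n/2}\lesssim h\,h_{\min}^{-n/q}$. An inverse inequality and the energy estimate give
$$\|I_hSv-S_hv\|_C\lesssim h_{\min}^{-n/q}\|I_hSv-S_hv\|_{H^1}\lesssim h\,h_{\min}^{-n/q}.$$

THEOREM 2.2. *There are $\bar\delta>0$ and $M\ge1$ with the following property. If $b\in B$ and $\delta_h\le\bar\delta$, then* (P$_h$) *has a solution $u_h$, with value $J_h$, and a nodal multiplier $\lambda_h\ge0$. Every such multiplier satisfies $\|\lambda_h\|_M\le M$. The function $g=b-S(u_h+f)$ satisfies $\|g\|_{1,r}\lesssim1$, and*

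$$
E_h:=|\mathcal J(b)-J_h|+\|u^*-u_h\|_{0,\Omega}^2+\|G(\lambda^*-\lambda_h)\|_Y^2
\lesssim\langle\lambda^*,|g-I_hg|\rangle+\delta_h. \tag{2.6}
$$

*Proof.* Put $u_s=-\Delta y_s-f$. For small $\bar\delta$ we have $S_h(u_s+f)\le b-c_s/2$. Thus $u_h$ and $\lambda_h$ exist, and $u_h$ minimizes
$$u\mapsto J(S_h(u+f),u)+\langle\lambda_h,S_h(u+f)-b\rangle$$
with minimal value $J_h$. Testing with $u_s$ gives $J_h+\frac{c_s}2\|\lambda_h\|_M\lesssim1$. This bounds $u_h$, $\lambda_h$ and $g$.

The minimizer of $u\mapsto\mathcal L(S(u+f),\lambda_h)$ has the state $y_0-G\lambda_h$, so it is bounded too. On bounded sets the two Lagrangians differ by $O(\delta_h)$. With $\tilde y=S(u_h+f)$ we therefore have
$$|J_h-\Phi(\lambda_h)|+|J_h-j(\tilde y)|\lesssim\delta_h.$$
By (2.1),
$$\tfrac12\|\tilde y-y^*\|_Y^2+\big(\mathcal J(b)-\Phi(\lambda_h)\big)=j(\tilde y)-\Phi(\lambda_h)-\langle\lambda^*,g\rangle .$$
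By (2.2), the bracket is at least $\frac12\|G(\lambda^*-\lambda_h)\|_Y^2$. Finally, the nodal constraints give $I_hg\ge-C\delta_h$, whence $-g\le|g-I_hg|+C\delta_h$. □

REMARK 2.1. The term $-\langle\lambda^*,g\rangle$ corresponds to the mismatch $\langle\lambda^*,y_h^*-b\rangle$ of [8]. On quasi-uniform meshes, Morrey's inequality and (2.5) with $q=r$ give $E_h\lesssim h^\gamma\asymp(\#\mathcal N_h)^{-\beta_0}$ for small $h$. This is the nonadaptive upper bound in (1.4).

## 3. Lower bounds

We follow the classical strategy of constructing two inputs that yield the same measurements [11, 16]. Define
$$\operatorname{sep}(b,b')=\min\big\{|\mathcal J(b)-\mathcal J(b')|,\ \|u^*(b)-u^*(b')\|_{0,\Omega}^2\big\}.$$
Let $Z$ be the common kernel of the functionals that $A$ applies to $b$. For $\varphi\in Z$, the runs of $A$ on $b$ and $b-\varphi$ coincide. Hence

$$
\max\{\operatorname{err}(A,b),\operatorname{err}(A,b-\varphi)\}\ge\tfrac14\operatorname{sep}(b,b-\varphi). \tag{3.1}
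$$

### 3.1. Prescribing the multiplier

Both distributed and concentrated multipliers occur in every admissible ball.

LEMMA 3.1. *There are $\tau\in(0,1]$ and a cube $D_0$ of side $d_0$, with $2D_0\subset\Omega$, such that the following holds. For every cube $D\subset D_0$ of side $d$ there is a bound $b_D$ with $\|b_D-b^\circ\|_{1,r}\le\rho/2$ whose multiplier, restricted to $2D_0$, equals $\tau d^{-n}dx|_D$.*

*Proof.* Let $(y^\circ,\lambda^\circ)$ belong to $b^\circ$. Since $b^\circ\in\mathcal B$, the function $g^\circ=b^\circ-y^\circ\ge0$ vanishes at some $x_0\in\Omega$. Take a small cube $W$ of side $t$ centered at $x_0$. Let $0\le\chi\le1$ be a smooth function supported in $2W\subset\Omega$, with $\chi=1$ on $W$ and $|\nabla\chi|\lesssim1/t$. Morrey's inequality gives $|g^\circ|\lesssim t^\gamma\|\nabla g^\circ\|_{0,r,2W}$ on $2W$. Hence $\|\chi g^\circ\|_{1,r}\lesssim\|\nabla g^\circ\|_{0,r,2W}$, and we can fix $t$ such that $\|\chi g^\circ\|_{1,r}\le\rho/4$.

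As $W$ contains arbitrarily many disjoint cubes, we can choose $2D_0\subset W$ with $\lambda^\circ(2D_0)$ arbitrarily small. Set
$$\nu=\tau d^{-n}dx|_D-\lambda^\circ|_{2D_0},\qquad b_D=b^\circ-\chi g^\circ-G\nu .$$
We have $\|G\nu\|_{1,r}\le C(\tau+\lambda^\circ(2D_0))\le\rho/4$ for suitable $\tau$ and $D_0$, independently of $D$. The difference $b_D-(y^\circ-G\nu)=(1-\chi)g^\circ$ is nonnegative and vanishes on the support of $\lambda^\circ+\nu\ge0$. Thus $(y^\circ-G\nu,\lambda^\circ+\nu)$ solves (1.2) for $b_D$. □

### 3.2. The effect of narrow spikes

Divide a cube $D\subset\Omega$ of side $d$ into $K=k^n$ *cells* $Q$ of side $\ell=d/k$, and put

$$
\varepsilon=\ell^{4-n}/K=d^{4-n}k^{-4}. \tag{3.2}
$$

Take a finer grid of $\mathbb R^n$, of mesh size $w$, such that each cell is a union of grid cubes. Let $c_j$ be the centers of the grid cubes contained in $\Omega$. Fix an even function $\zeta\in C_c^\infty((-\frac12,\frac12)^n)$ with mean zero and $\zeta(0)=1$. The functions $\zeta_j=\zeta((\cdot-c_j)/w)$ have disjoint supports and are $L^2$-orthogonal to affine functions.

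We call $\varphi=\varepsilon\sum_j\xi_j\zeta_j$ a *spike function* if $|\xi|_2^2\le K$ and at least $K/4$ cells contain a center $c_j$ with $\xi_j\ge\frac12$. By scaling,

$$
\|\varphi\|_{1,r}\lesssim\varepsilon\,|\xi|_r\,w^{-\gamma}. \tag{3.3}
$$

The effect of a spike function on (P) does not diminish as $w\to0$.

LEMMA 3.2. *Let $b\in B$ have a multiplier $\lambda^*\ge\tau d^{-n}dx|_D$, and let $0<\theta\le\tau\le1$. Let $\varphi$ be a spike function with $\langle\lambda^*,\varphi\rangle=0$. Then*

$$
\mathcal J(b-\theta\varphi)-\mathcal J(b)\ge c\,\theta^2\varepsilon. \tag{3.4}
$$

*If moreover $b=b_D$, $\operatorname{supp}\varphi\subset D_0$ and $w\le\kappa_\theta\ell$, then*

$$
\operatorname{sep}(b,b-\theta\varphi)\ge c_\theta\,\varepsilon. \tag{3.5}
$$

*The positive constants $c,c_\theta,\kappa_\theta$ are independent of $D,k,w,\xi$, and $c$ is independent of $\theta$.*

*Proof.* In each cell $Q$ that contains a center with $\xi_j\ge\frac12$, select one such center $c_Q$. With $x_Q$ the midpoint of $Q$, set
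$$\pi_Q(x)=\ell^{-n}\big(1+12\,\ell^{-2}(c_Q-x_Q)\cdot(x-x_Q)\big).$$
Then $|\pi_Q|\le10\,\ell^{-n}$ on $Q$, and $\int_Q\pi_Qv\,dx=v(c_Q)$ for affine $v$. Summing over these cells, define
$$\nu=K^{-1}\sum_Q\big(\delta_{c_Q}-\pi_Q\,dx|_Q\big).$$
This measure is supported in $D\subset\mathcal A^*$, and $\lambda^*+s\nu\ge0$ for $0\le s\le\tau/10$. Since $\int_Q\pi_Q\varphi\,dx=0$, we have $\langle\nu,\varphi\rangle\ge\varepsilon/8$. The embedding $H^2\subset C$ and the Bramble–Hilbert lemma give
$$|\langle\nu,v\rangle|\lesssim K^{-1}\ell^{2-n/2}\sum_Q|v|_{H^2(Q)}\lesssim\varepsilon^{1/2}\|v\|_Y .$$
Thus $\|G\nu\|_Y^2\le C_1\varepsilon$ with some $C_1\ge2$. Apply (2.3) to $\theta\varphi$ and $s\nu$ with $s=\theta/(8C_1)$. Its right-hand side is at least
$$s\theta\varepsilon/8-s^2C_1\varepsilon/2=\theta^2\varepsilon/(128C_1),$$
which proves (3.4).

For (3.5), let $\kappa\le\frac13$ and $w\le\kappa\ell$. Tile $\mathbb R^n$ with cubes $R$ of side $\kappa\ell$. Those that meet $D_0$ satisfy $2R\subset2D_0$. For these cubes put $M_R=\max_R|\varphi|$. Each grid cube meets at most $3^n$ of them, so $\sum_RM_R^2\lesssim\varepsilon^2K$.

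Let $\chi_R\ge0$ be scaled copies of one smooth cutoff, equal to one on $R$ and supported in $2R$. The function $e=\sum_RM_R\chi_R\in Y$ dominates $\varphi$, and
$$\|e\|_Y^2\lesssim(\kappa\ell)^{n-4}\varepsilon^2K=\kappa^{n-4}\varepsilon,\qquad
\langle\lambda^*,e\rangle\le d^{-n/2}\|e\|_{0,\Omega}\lesssim\kappa^{n/2}\varepsilon .$$
Let $(y',\lambda')$ belong to $b'=b-\theta\varphi$. Applying (2.3) at $b'$ with $\nu=0$ gives $\mathcal J(b')-\mathcal J(b)\le\theta\langle\lambda',\varphi\rangle$. With (3.4) we obtain
$$c\,\theta\varepsilon\le\langle\lambda',e\rangle=\langle\lambda^*,e\rangle+(y^*-y',e)_Y
\le C\kappa^{n/2}\varepsilon+C\kappa^{(n-4)/2}\varepsilon^{1/2}\|y^*-y'\|_Y .$$
Choose $\kappa=\kappa_\theta$ with $C\kappa^{n/2}\le c\theta/2$. Then $\|y^*-y'\|_Y^2\ge c_\theta'\varepsilon$, and (3.5) follows. □

### 3.3. Spikes invisible to the measurements

The next proof combines random signs with the trace argument known from the widths of finite-dimensional balls [12].

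LEMMA 3.3. *Let $N\ge K$, and let $Z$ be the common kernel of $N+1$ linear functionals on $C_c^\infty(\Omega)$. For some $w\asymp dN^{-1/n}$ there is a spike function $\varphi\in Z$, supported in $D$, with*

$$
\|\varphi\|_{1,r}\lesssim d^{4-n-\gamma}k^{-(3+\gamma)}N^{\gamma/n}. \tag{3.6}
$$

*Proof.* Let $m$ be the least integer with $Km^n\ge64(N+1)$, and put $w=\ell/m\asymp dN^{-1/n}$. We use only the $Km^n$ grid cubes in $D$. Let $P$ be the orthogonal projection of $\mathbb R^{Km^n}$ onto $\{\xi:\sum\xi_j\zeta_j\in Z\}$. Then $\operatorname{tr}(I-P)\le N+1$. In each cell choose an index $j_Q$ minimizing $1-P_{jj}$. With the unit vectors $\mathbf e_j$,
$$\sum_Q|(I-P)\mathbf e_{j_Q}|_2^2\le(N+1)/m^n\le K/64 .$$

Take independent uniform signs $s_Q$, and set $s=\sum_Qs_Q\mathbf e_{j_Q}$ and $\xi=Ps$. Then $|\xi|_2^2\le K$ and $\mathbb E|\xi-s|_2^2\le K/64$. Since $r\ge2$ and $\sum_QP_{j,j_Q}^2\le P_{jj}\le1$, Khintchine's inequality gives
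$$\mathbb E|\xi|_r^r\le C_r\sum_j\Big(\sum_QP_{j,j_Q}^2\Big)^{r/2}\le C_r\sum_Q\sum_jP_{j,j_Q}^2\le C_rK .$$
By Markov's inequality, some choice of signs satisfies both $|\xi-s|_2^2\le K/16$ and $|\xi|_r^r\le4C_rK$.

The first bound implies $|\xi_{j_Q}|\ge\frac12$ in at least $3K/4$ cells. So $\xi$ or $-\xi$ defines a spike function. The second bound, (3.2) and (3.3) give (3.6), because $4-n/r=3+\gamma$. □

### 3.4. The three exponents

THEOREM 3.4. *For all sufficiently large $N$ the following statements hold, with $\|b_N-b^\circ\|_{1,r}\le\rho/2$ and $\|\varphi\|_{1,r}\le\rho/2$.*

*(a) There is $b_N$ such that every subspace $Z\subset W^{1,r}(\Omega)$ of codimension at most $N$ contains a $\varphi$ with $\operatorname{sep}(b_N,b_N-\varphi)\gtrsim N^{-\beta}$.*

*(b) For every such $Z$ there are $b_N$ and $\varphi\in Z$ with $\operatorname{sep}(b_N,b_N-\varphi)\gtrsim N^{-\beta_0}$.*

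*Consequently, both lower bounds in (1.4) hold.*

*Proof.* In each case we take $b_N=b_D$ from Lemma 3.1. We construct a spike function $\varphi\in Z$, supported in $D_0$, with

$$
\langle\lambda^*,\varphi\rangle=0,\qquad\|\varphi\|_{1,r}\le C,\qquad w/\ell\to0\ \text{ as }N\to\infty. \tag{3.7}
$$

For $\theta=\min\{\tau,\rho/(2C)\}$, Lemma 3.2 then shows that $\theta\varphi$ produces a separation $\gtrsim\varepsilon$.

**Case 1 (distributed multiplier).** Take $D=D_0$ and $k=\lfloor N^{\gamma/(n(3+\gamma))}\rfloor$. Apply Lemma 3.3, with $\langle\lambda^*,\cdot\rangle$ as the additional functional. The right-hand side of (3.6) is bounded, and $w/\ell\asymp(K/N)^{1/n}\to0$. Here $\varepsilon\asymp k^{-4}\asymp N^{-\beta_1}$.

**Case 2 (concentrated multiplier).** Take $k=1$ and a cube $D\subset D_0$ of side $d=d_0N^{-\gamma/(n(4-n-\gamma))}$. Lemma 3.3 gives (3.7) in the same way. Here $\varepsilon=d^{4-n}\asymp N^{-\beta_2}$.

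In both cases $D$ is independent of $Z$. Using the case with the smaller exponent proves (a).

**Case 3 (multiplier placed after $Z$ is known).** Divide $D_0$ into $m_1^n$ blocks of side $d=d_0/m_1$, where $m_1=\lceil N^{\gamma/(n(4-n))}\rceil$. Let $m_2$ be the least integer with $(m_1m_2)^n\ge2N$, and put $w=d/m_2$. Since $\gamma<4-n$, we have $m_2\to\infty$ and $w\asymp N^{-1/n}$.

Define $P$ as in Lemma 3.3, now using all grid cubes in $D_0$. Its trace is at least $(m_1m_2)^n/2$, so $P_{jj}\ge\frac12$ for some $j$. Let $D$ be the block containing $c_j$, and take $k=1$ and $\xi=P\mathbf e_j$. Then $\xi_j\ge\frac12$ and $|\xi|_r\le|\xi|_2\le1$, so $\xi$ defines a spike function in $Z$. We have $\varepsilon=d^{4-n}\asymp w^\gamma\asymp N^{-\beta_0}$, and (3.3) bounds the norm of $\varphi$. Finally, $\langle\lambda^*,\varphi\rangle=0$ because $\lambda^*$ has constant density on each grid cube in $D_0$. This proves (b).

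The lower bounds in (1.4) follow from (3.1). They extend to small $N$ because the minimal errors are nonincreasing in $N$. □

For guaranteed error bounds, the obstruction is present at individual problems, however smooth their data. Instance-wise bounds of this kind are known for certified Lipschitz optimization [1].

COROLLARY 3.5. *Suppose that the multiplier of $b^\circ$ dominates a positive multiple of Lebesgue measure on some cube. Let a value $A(b)$ and an estimator $\eta(b)$ be computed from $N$ adaptive measurements, with $|\mathcal J(b)-A(b)|\le\eta(b)$ for all $b\in B$. Then $\eta(b^\circ)\gtrsim N^{-\beta_1}$.*

*Proof.* Carry out Case 1 on that cube, with $b^\circ$ in place of $b_D$ and the functionals applied to $b^\circ$. The bounds $b^\circ$ and $b^\circ-\theta\varphi\in B$ produce the same value and the same estimator. Hence (3.4) gives $2\eta(b^\circ)\ge c\theta^2\varepsilon$. □

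REMARK 3.1. In the regular case of [8], the hypothesis holds whenever the $L^2$-part of the multiplier is continuous and positive at some point. The proof uses only perturbations in $C_c^\infty(\Omega)$ and does not use continuity of the functionals. For smooth $b^\circ$, it therefore also covers estimators that sample derivatives of the bound, such as $\Delta^2b$, and that are reliable only for the smooth members of $B$.

## 4. The adaptive algorithm

Relation (3.2) suggests a local length scale. Given a measure $\lambda\ge0$ on $\bar\Omega$ with $\|\lambda\|_M\le M$ and a tolerance $0<\varepsilon\le1$, define

$$
\ell(x)=\sup\big\{t\in(0,\varepsilon^{1/4}]:\ t^{4-n}\lambda(U(x,t))\le\varepsilon\big\}. \tag{4.1}
$$

This is a fourth order analogue of the critical radius used for Schrödinger operators in [14]. By compactness and Vitali's lemma there are finitely many $x_i\in\bar\Omega$ such that, with $\ell_i=\ell(x_i)$, the balls $U(x_i,\ell_i/12)$ are disjoint and the balls $U_i=U(x_i,\ell_i/4)$ cover $\bar\Omega$. Put

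$$
m_i=\varepsilon\,\ell_i^{n-4},\qquad h_i=\min\big\{\ell_i/4,\ (\varepsilon\,m_i^{-1/r})^{1/\gamma}\big\}. \tag{4.2}
$$

LEMMA 4.1. *The balls $2U_i$ have bounded overlap, and*
$$\lambda(2U_i)\le m_i,\qquad\varepsilon^{n/4}\le m_i\le M,\qquad\sum_im_i\lesssim1 .$$

*Proof.* If $t>|x-x'|$ is allowed in (4.1) at $x$, then $t-|x-x'|$ is allowed at $x'$. So $\ell$ is 1-Lipschitz, and $\ell_i/2\le\ell(x)\le3\ell_i/2$ on $2U_i$. Bounded overlap follows from the disjointness of the smaller balls. Letting $t\uparrow\ell_i$ gives $\lambda(U(x_i,\ell_i))\le m_i$. The bounds on $m_i$ follow from $(\varepsilon/M)^{1/(4-n)}\le\ell_i\le\varepsilon^{1/4}$.

Let $V_i$ be the closure of $U(x_i,\ell_i)$. If $\ell_i<\varepsilon^{1/4}$, letting $t\downarrow\ell_i$ gives $m_i\le\lambda(V_i)$. Otherwise $m_i=\ell_i^n$.

Go through the $V_i$ in order of increasing radius, and keep each ball that is disjoint from those already kept. Every $V_i$ meets a kept ball $V_j$ with $\ell_j\le\ell_i$, and we assign $i$ to one such $j$. For fixed $j$ and an integer $s\ge0$, only boundedly many assigned indices satisfy $2^s\le\ell_i/\ell_j<2^{s+1}$. Indeed, the balls $U(x_i,\ell_i/12)$ are disjoint and $|x_i-x_j|\le2\ell_i$. Since $n<4$,
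$$\sum_im_i\lesssim\sum_{j\text{ kept}}m_j\sum_{s\ge0}2^{s(n-4)}\lesssim\sum_{j\text{ kept}}\big(\lambda(V_j)+\ell_j^n\big)\lesssim1 .\qquad\square$$

We refine by newest vertex bisection, starting from a mesh $\mathcal T_0$ labeled as in [15]. We use three facts from [3, 15].

1. The meshes are conforming and uniformly shape regular, and elements of generation $s$ have diameter $\asymp2^{-s/n}$.
2. Completion creates no generation higher than that of the children of the marked elements.
3. The number of added elements is at most a constant times the total number of marked elements.

Fix a starting level $k_0\ge1$, and set $\mathcal T_{k_0-1}=\mathcal T_0$ and $\lambda_{k_0-1}=0$. For $k=k_0,k_0+1,\dots$ and $\varepsilon_k=2^{-k}$, perform the following steps, resolving all choices by a fixed rule.

- **ESTIMATE.** Form $U_i$ and $h_i$ from $\lambda=\lambda_{k-1}$ and $\varepsilon=\varepsilon_k$.
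- **MARK.** Mark each element $T$ for which some $U_i$ meets $T$ and $\operatorname{diam}T>h_i$.
- **REFINE.** Bisect the marked elements and complete the mesh. Repeat MARK and REFINE until nothing is marked, and call the result $\mathcal T_k$.
- **SOLVE.** Solve (P$_h$) on $\mathcal T_k$, and let $\lambda_k$ be a multiplier.

We write $N_k$ for the number of nodes of $\mathcal T_k$, and $E_k$, $\delta_k$ for the quantities of Theorem 2.2.

THEOREM 4.2. *Assume either that $S_h=S$, or that $S_h$ is the Galerkin operator and $r\le9/2$ in case $n=3$. If $k_0$ is fixed sufficiently large, the algorithm is well defined for all $b\in B$, and*
$$N_k\lesssim\varepsilon_k^{-1/\beta},\qquad E_k\lesssim\varepsilon_k .$$
*In particular, the adaptive upper bound in (1.4) holds in the whole range of $r$.*

*Proof.* Write $\varepsilon=\varepsilon_k$, and assume inductively that all preceding multipliers have mass at most $M$.

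*Step 1: solvability.* By Lemma 4.1 and $\gamma<4-n$,
$$\varepsilon^{1/\gamma}\lesssim h_i\le\varepsilon^{(3+\gamma)/(4\gamma)}.$$
Hence the refinement terminates, and $\mathcal T_k$ satisfies $h_{\min}\gtrsim\varepsilon^{1/\gamma}$ and $h\le\varepsilon^{(3+\gamma)/(4\gamma)}$. In the Galerkin case, our restriction on $r$ permits $q=4r/3$ in (2.5). Since $n/q=3(1-\gamma)/4$, we get $\delta_k\le C\varepsilon$ with $C$ independent of $k_0$. For $S_h=S$ this is trivial. If $k_0$ is large, Theorem 2.2 applies and gives $\|\lambda_k\|_M\le M$.

*Step 2: number of nodes.* In a generation with diameters $\asymp t$, at most $C(1+(\ell_i/t)^n)$ elements meet $U_i$. Summing over the generations with $t\gtrsim h_i$, the number of elements marked at level $k$ is
$$\lesssim\sum_i\big(1+|\log\varepsilon|+(\ell_i/h_i)^n\big).$$
By (4.2), $(\ell_i/h_i)^n\le4^n+m_iF(m_i)$, where
$$F(m)=(\varepsilon/m)^{n/(4-n)}\,\varepsilon^{-n/\gamma}\,m^{n/(r\gamma)-1}.$$
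As a multiple of a power of $m$, the function $F$ is maximal on $[\varepsilon^{n/4},M]$ at an endpoint. The endpoint values are
$$F(\varepsilon^{n/4})=\varepsilon^{-1/\beta_1},\qquad F(M)\asymp\varepsilon^{-1/\beta_2}.$$
Lemma 4.1 therefore gives $\sum_im_iF(m_i)\lesssim\varepsilon^{-1/\beta}$. It also shows that there are $O(\varepsilon^{-n/4})$ balls. Since $n/4<1/\beta_1$, the remaining terms are of lower order. Summing over the levels and using fact 3 yields $N_k\lesssim\varepsilon_k^{-1/\beta}$.

*Step 3: the mismatch.* Let $g$ be the function of Theorem 2.2 at level $k$, and put $g_i=\|\nabla g\|_{0,r,2U_i\cap\Omega}$. Then $\sum_ig_i^r\lesssim1$. Every element that meets $U_i$ has diameter at most $h_i$ and lies in $2U_i$. Morrey's inequality on these elements gives
$$v_i:=\sup_{U_i\cap\bar\Omega}|g-I_hg|\lesssim h_i^\gamma g_i\le\varepsilon\,m_i^{-1/r}g_i .$$
Let $0\le\chi_i\le1$ be scaled copies of one smooth cutoff, equal to one on $U_i$ and supported in $2U_i$. The function $e=\chi_0\sum_iv_i\chi_i\in Y$ dominates $|g-I_hg|$ on $\mathcal A^*$. By Lemma 4.1 and Hölder's inequality,
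$$\langle\lambda_{k-1},e\rangle\le\sum_im_iv_i\lesssim\varepsilon\sum_im_i^{1-1/r}g_i\lesssim\varepsilon,$$
$$\|e\|_Y^2\lesssim\sum_i\ell_i^{n-4}v_i^2\lesssim\varepsilon\sum_im_i^{1-2/r}g_i^2\lesssim\varepsilon .$$

Set $E_{k_0-1}=\|G\lambda^*\|_Y^2\lesssim1$. From (2.6) we obtain
$$E_k\lesssim\langle\lambda_{k-1},e\rangle+(G(\lambda^*-\lambda_{k-1}),e)_Y+\delta_k\lesssim\varepsilon_k+(\varepsilon_kE_{k-1})^{1/2}.$$
Thus $t_k=E_k/\varepsilon_k$ satisfies $t_k\le C(1+t_{k-1}^{1/2})\le C'+\frac12t_{k-1}$, and so it is bounded.

The meshes are nested, so only $N_k$ values of $b$ are used up to level $k$. Given a large $N$, we stop at the last level whose bound on $N_k$ does not exceed $N$. The error is then $\lesssim N^{-\beta}$. For the remaining $N$, the output zero suffices. □

Remark 2.1, Theorem 3.4 and Theorem 4.2 together prove (1.4).

REMARK 4.1. The algorithm requires no structure of $\mathcal A^*$ and no strict complementarity. Since $C\varepsilon_k$ is a guaranteed error bound on $B$, Corollary 3.5 is sharp for $r\ge r_c$. For $n=3$ and $9/2<r\le6$, our optimal method solves the state equation exactly. In that range we make no claim for the Galerkin operator on the constraint mesh.

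## 5. Generic bounds

The bounds constructed in Theorem 3.4 depend on $N$. We now show that the same orders limit the convergence for generic fixed $b$. Statements of this type belong to the asymptotic setting of [16].

We use two facts from [9, section 8]. A nonmeagre Borel subset of a separable Banach space is comeagre in some ball. By the Kuratowski–Ulam theorem, a meagre subset of $\mathbb R\times X$, with $X$ a separable Banach space, has meagre sections over a comeagre set of real numbers.

THEOREM 5.1. *For each $N$, let $A_N$ be an adaptive method with $N$ measurements that is Borel measurable as a function of $b$. Let $0<\omega_N\to\infty$. Then*
$$\limsup_{N\to\infty}\ \omega_NN^{\beta}\operatorname{err}(A_N,b)=\infty$$
*for all $b\in\mathcal B$ outside a meagre set. If the $A_N$ are nonadaptive, the same holds with $\beta_0$ in place of $\beta$.*

*Proof.* By (2.4), the sets
$$\mathcal F_m=\{b\in\mathcal B:\ \omega_NN^\beta\operatorname{err}(A_N,b)\le m\ \text{ for all }N\},\qquad m\in\mathbb N,$$
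are Borel. It suffices to show that each is meagre. Otherwise some $\mathcal F_m$ is comeagre in an open ball $\mathcal U$, with center $b^\circ$ and radius $2\rho$, whose closure is admissible.

For large $N$, take $b_N$ from Theorem 3.4(a), applied to the concentric ball of radius $\rho$, and let $cN^{-\beta}$ be the separation obtained there. By (2.4), $\operatorname{sep}$ is uniformly continuous on $\mathcal U\times\mathcal U$. Choose $0<t<\rho$ so that moving each argument by less than $t$ changes it by at most $\frac c2N^{-\beta}$. Let $\mathcal V$ be the open ball of radius $t$ around $b_N$.

We construct closed affine subspaces $W^{1,r}(\Omega)=X_0\supset\dots\supset X_N$ with three properties:

- the first $i$ functionals used by $A_N$, and their values, are the same for all inputs in $X_i$;
- $X_i$ meets $\mathcal V$;
- $(\mathcal U\setminus\mathcal F_m)\cap X_i$ is meagre in $X_i$.

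Given $X_i$, the next functional $L$ is determined. If $L$ is constant on $X_i$, take $X_{i+1}=X_i$. Otherwise $L(X_i\cap\mathcal V)$ is a nonempty open subset of $\mathbb R$. By the Kuratowski–Ulam theorem, it contains a value $s$ for which $X_{i+1}=X_i\cap\{L=s\}$ has the required properties.

The direction space $Z$ of $X_N$ has codimension at most $N$. Take $\varphi\in Z$ from Theorem 3.4(a). The sets $X_N\cap\mathcal V$ and $X_N\cap(\mathcal V-\varphi)$ are nonempty, open in $X_N$, and contained in $\mathcal U$. By Baire's theorem they contain points $b'$ and $b''$ of $\mathcal F_m$, respectively. Since $A_N(b')=A_N(b'')$, inequality (3.1) gives
$$\tfrac c2N^{-\beta}\le\operatorname{sep}(b',b'')\le4m\,\omega_N^{-1}N^{-\beta},$$
which fails for large $N$.

For nonadaptive methods, $Z$ is known before $b_N$ is chosen. The same argument then applies with Theorem 3.4(b). □

Faster convergence for particular bounds, such as the explicit ones in the experiments of [8], is consistent with Theorem 5.1. However, a proof of any order above $\beta$, for any method of the kind considered here, must use information on $b$ beyond (1.1) and a bound on its norm.

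## REFERENCES

[1] F. BACHOC, T. CESARI, AND S. GERCHINOVITZ. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[2] O. BENEDIX AND B. VEXLER. A posteriori error estimation and adaptivity for elliptic optimal control problems with state constraints. Comput. Optim. Appl., **44**, 3–25, 2009.

[3] P. BINEV, W. DAHMEN, AND R. DEVORE. Adaptive finite element methods with convergence rates. Numer. Math., **97**, 219–268, 2004.

[4] E. CASAS. Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim., **24**, 1309–1318, 1986.

[5] E. CASAS, M. MATEOS, AND B. VEXLER. New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var., **20**, 803–822, 2014.

[6] K. DECKELNICK AND M. HINZE. Convergence of a finite element approximation to a state-constrained elliptic control problem. SIAM J. Numer. Anal., **45**, 1937–1953, 2007.

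[7] A. GÜNTHER AND M. HINZE. A posteriori error control of a state constrained elliptic control problem. J. Numer. Math., **16**, 307–322, 2008.

[8] M. HINTERMÜLLER AND R.H.W. HOPPE. Goal-oriented adaptivity in pointwise state constrained optimal control of partial differential equations. Preprint 16/2009, Universität Augsburg; SIAM J. Control Optim., **48**, 5468–5487, 2010.

[9] A.S. KECHRIS. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[10] D. KRIEG, E. NOVAK, AND M. ULLRICH. On the power of adaption and randomization. arXiv:2406.07108, 2024.

[11] E. NOVAK. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Math. 1349, Springer, Berlin, 1988.

[12] A. PINKUS. *n-Widths in Approximation Theory*. Springer, Berlin, 1985.

[13] A. RÖSCH, K.G. SIEBERT, AND S. STEINIG. Reliable a posteriori error estimation for state-constrained optimal control. Comput. Optim. Appl., **68**, 121–162, 2017.

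[14] Z. SHEN. On fundamental solutions of generalized Schrödinger operators. J. Funct. Anal., **167**, 521–564, 1999.

[15] R. STEVENSON. The completion of locally refined simplicial partitions created by bisection. Math. Comp., **77**, 227–241, 2008.

[16] J.F. TRAUB, G.W. WASILKOWSKI, AND H. WOŹNIAKOWSKI. *Information-Based Complexity*. Academic Press, Boston, 1988.

[17] G.W. WASILKOWSKI. Some nonlinear problems are as easy as the approximation problem. Comput. Math. Appl., **10**, 351–363, 1984.
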